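# Propositional Counterpossible Logic over Turing Ideals Is as Complex as Third-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of two propositional logics of counterpossibles whose impossible worlds have an internal structure. Worlds are closed sets, each atom says that a given element belongs to the world, and a conditional is evaluated by enlarging the world as little as possible. In $\mathbf{MCP}$ the worlds are the theories of an arbitrary finitary consequence relation. In $\mathbf{TCP}$ they are the Turing ideals, and each atom says that a given set is computable. We prove in ZFC that $\mathbf{MCP}$ is recursively isomorphic to full second-order logic, and $\mathbf{TCP}$ to true third-order arithmetic. Admitting only countable ideals gives true second-order arithmetic. Hence none of these logics is recursively axiomatizable, and a certain propositional formula belongs to $\mathbf{TCP}$ if and only if the continuum hypothesis holds. The lower bounds require conditionals inside antecedents. Without them, the logics coincide and are decidable.

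## 1 Introduction

In the semantics of Stalnaker [21] and Lewis [14], a conditional with an impossible antecedent is true whatever its consequent. Jenny [10] observed that computability theory provides a clear test of this view. The following examples are adapted from his.

1. If the halting problem were computable, first-order validity would be computable.
2. If the halting problem were computable, arithmetical truth would be computable.

The antecedent is impossible. Yet a recursion theorist accepts the first conditional and rejects the second, since validity is Turing reducible to the halting problem and arithmetical truth is not.

Vacuists such as Williamson [24] must explain these judgments away. Non-vacuists accept them and, following Nolan [18], add impossible worlds; see [2, 23] for formal systems. Huang and Wen [9] object that such frameworks give the impossible domain too little structure. Their logic $\mathbf{SCP}$ separates metaphysical from logical impossibility, and they prove it complete and decidable. Within each layer, however, the selection of worlds remains almost arbitrary. Their aim is that a counterpossible should rest on a substantive connection between antecedent and consequent, and they propose organizing impossible worlds by non-classical logics as a next step.

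This paper asks whether a complete logic is still available once such a connection is built into the semantics. We consider two connections, derivability and relative computability. The second gives a quantifier-free version of Jenny's degree-theoretic semantics. The answer is negative in both cases, and we find the exact complexity.

| Worlds | The valid formulas are recursively isomorphic to |
|---|---|
| theories of arbitrary finitary consequence relations | full second-order logic (Theorem 19) |
| Turing ideals | true third-order arithmetic (Theorem 23) |
| countable Turing ideals | true second-order arithmetic (Theorem 23) |

The language has only atoms, Boolean connectives and the conditional, which may be nested. An atom always says that a given sentence holds, or that a given set is computable. Consequently these logics are not closed under uniform substitution.

With arbitrary similarity orders and valuations, propositional conditional logic is axiomatizable and decidable [4]. Known results of comparable complexity use additional resources. Thomason's reduction of second-order logic to modal consequence [22] uses frame validity, and Kremer's [12] uses propositional quantifiers. Kocurek, Walsh and Weiss [11] recently showed that Stalnaker's semantics is not axiomatizable once first-order quantifiers are added. Simpson [19] showed that the full first-order theory of the Turing degrees is recursively isomorphic to second-order arithmetic. We know of no earlier undecidability result for the propositional logics studied here.

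The proof has two parts. Section 3 translates monadic second-order logic into the conditional language. Section 4 realizes the required models, of size up to the continuum, in the Turing ideals. Smaller models could be obtained from the initial segment theorem of Abraham and Shore [1], which reaches $\aleph_1$. That theorem does not extend to the continuum in ZFC [7], and perfect-set embeddings also meet obstacles [8]. We therefore give a direct construction, which allows unwanted degrees but makes them invisible to our formulas.

## 2 Philosophical Motivation

To suppose something impossible is usually to add it to a background and follow its consequences. This suggests treating a world as a closed set, and counting smaller additions as smaller departures. Two instances match the two impossible layers of [9].

**Worlds closed under a logic.** A world is a theory of some consequence relation, which may be non-classical; compare [3]. A paraconsistent theory, for example, can contain a contradiction without containing everything.

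**Worlds closed under computation.** A world is the collection of sets that count as computable there. It contains every set computable from finitely many of its members. The least such collection is the actual world. The others are metaphysically impossible, but classical reasoning remains correct in them.

**Example.** Let $p$ and $q$ say that the sets $A$ and $B$ are computable. The closest $p$-world to the actual world consists of the sets computable from $A$. So $p>q$ is actually true exactly when $B\le_T A$. The nested conditional $(p>q)>r$ then asks what would be computable if $B$ were computable from $A$.

In neither instance is similarity a free parameter. It is fixed by the underlying notion of consequence.

## 3 Minimal-Change Counterpossible Logic ($\mathbf{MCP}$)

**Definition 1 (Formal Language).** Formulas are built from countably many atoms by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid(\varphi>\varphi).$$
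This is the language of [9] without its two boxes.

### 3.1 Semantics

**Definition 2 (Closure Models).** A *closure model* is a triple $(S,W,V)$, where $W$ is the family of closed sets of a finitary closure operator on $S$, and $V$ maps atoms to elements of $S$. The members of $W$ are called *worlds*.

We write $w\vee A$ for the closure of $w\cup A$, and $[w,u]$ for the set of worlds $v$ with $w\subseteq v\subseteq u$. Since closure is finitary, the union of a nonempty chain of worlds is a world.

**Definition 3 (Truth Conditions).** Put $w\Vdash p$ iff $V(p)\in w$. The Boolean connectives are classical. For $w\Vdash\varphi>\psi$ there are two customary clauses.

- **(min)** $\psi$ holds at every minimal member of $\{u\supseteq w\mid u\Vdash\varphi\}$.
- **(lim)** For every $\varphi$-world $u\supseteq w$ there is a $\varphi$-world $v\in[w,u]$ such that every $\varphi$-world in $[w,v]$ satisfies $\psi$.

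The first is a selection semantics. The second is the clause for partial orders without the limit assumption [4, 15]. Fix either one. Unless a clause is named, every result holds for both.

**Definition 4 (Validity).** $\mathbf{MCP}$ is the set of formulas true at every world of every closure model.

### 3.2 Validities of $\mathbf{MCP}$

**Proposition 5.** Under (min), every box-free theorem of $\mathbf{SCP}$ belongs to $\mathbf{MCP}$.

*Proof.* In the notation of [9], let every world be normal, let $R_M$ be the identity, and let $R_L$ be universal. Let $f(w,\varphi)$ be the set of minimal $\varphi$-worlds above $w$. The constraints (modal), (id) and (sic) are immediate. The constraint (soc-m) holds because $f(w,\varphi)=\{w\}$ when $w\Vdash\varphi$. Now apply the soundness of $\mathbf{SCP}$. ∎

For a finite set $C$ of atoms, we also write $C$ for its conjunction, and $w\vee C$ for $w\vee V[C]$. Define
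$$\langle C\rangle\varphi:=(C\lor\varphi)>\varphi,\qquad [C]\varphi:=\neg\langle C\rangle\neg\varphi .$$
The first operator is a form of Lewis's comparative possibility.

**Lemma 6.**

1. $w\Vdash C>\varphi$ iff $w\vee C\Vdash\varphi$.
2. $w\Vdash\langle C\rangle\varphi$ iff $\varphi$ holds at some world in $[w,w\vee C]$.

*Proof.* Item 1 holds because $w\vee C$ is the least $C$-world above $w$.

Under (min), $\langle C\rangle\varphi$ fails iff some minimal $(C\lor\varphi)$-world above $w$ falsifies $\varphi$. Such a world can only be $w\vee C$. That world is minimal and falsifies $\varphi$ iff $[w,w\vee C]$ contains no $\varphi$-world.

Under (lim), the left-to-right direction follows by taking $u=w\vee C$. Conversely, let $v_0\in[w,w\vee C]$ satisfy $\varphi$, and let $u\supseteq w$ satisfy $C\lor\varphi$. Take $v=v_0$ if $u\Vdash C$, and $v=u$ otherwise. In both cases $v\Vdash\varphi$, and no other world in $[w,v]$ satisfies $C$. ∎

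For example, $p\to(q>p)$ is valid, while its substitution instance $\neg q\to(q>\neg q)$ is not.

We now isolate the formulas used in the lower bounds, together with a simpler semantics for them.

**Definition 7 (Free Models).** Fix disjoint finite sets $\Delta$ and $Q$ of atoms, and one further atom $c$. Members of $\Delta$ are called *directions*. *Bounded formulas* are built from the *tests* $c>q$, for $q\in Q$, using Boolean connectives, $C>\varphi$ and $\langle C\rangle\varphi$, for $C\subseteq\Delta$.

A *free model* consists of pairwise disjoint sets $G_d$ ($d\in\Delta$), with union $G$, and families $\mathcal F_q$ ($q\in Q$) of finite subsets of $G$. Write $G_C=\bigcup_{d\in C}G_d$. Bounded formulas are evaluated at sets $A\subseteq G$:

- $c>q$ holds at $A$ iff $A$ includes a member of $\mathcal F_q$;
- $C>\varphi$ holds at $A$ iff $\varphi$ holds at $A\cup G_C$;
- $\langle C\rangle\varphi$ holds at $A$ iff $\varphi$ holds at some $A'$ with $A\subseteq A'\subseteq A\cup G_C$.

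A closure model *realizes* the free model *at* a world $b$ if there is a map $h:[b,b\vee\Delta]\to\mathcal P(G)$ such that, for all $w$ in its domain, $C\subseteq\Delta$ and $q\in Q$:

- **(R1)** $h(b)=\varnothing$ and $h(w\vee C)=h(w)\cup G_C$;
- **(R2)** the image of $[w,w\vee C]$ consists exactly of the sets between $h(w)$ and $h(w)\cup G_C$;
- **(R3)** $w\Vdash c>q$ iff $h(w)$ includes a member of $\mathcal F_q$.

**Lemma 8.** In a realization, $w$ and $h(w)$ satisfy the same bounded formulas. Every free model is realized in some closure model.

*Proof.* The first claim follows by induction from Lemma 6. For the second, let $S$ be the disjoint union of $G$, $\Delta$, $Q$ and $\{c\}$, and let $V$ be the identity on these atoms. Call $w$ closed if $d\in w$ implies $G_d\subseteq w$, and $F\cup\{c\}\subseteq w$ implies $q\in w$ whenever $F\in\mathcal F_q$. Take $b=\varnothing$ and $h(w)=w\cap G$. ∎

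### 3.3 Axioms and translation

We translate monadic second-order sentences about one binary relation $E$, with the full semantics and nonempty domains. Call a formula *basic* if it is $X\ne\varnothing$ or $\forall y\forall y'\,\theta$. Here $\theta$ is a Boolean combination of $E(y,y')$ and formulas $y\in X$ and $y'\in X$, for any set variables $X$.

**Lemma 9.** Every such sentence is effectively equivalent to one built from basic formulas by $\land$, $\lor$ and set quantifiers, with no set variable bound twice.

*Proof.* Push negations inward and represent individuals by singletons. On singletons, each literal is expressed by one of the basic formulas
$$Y\subseteq X,\qquad Y\cap X=\varnothing,\qquad Y\times Y'\subseteq E,\qquad (Y\times Y')\cap E=\varnothing .$$
A set $Y$ is a singleton iff $Y\neq\varnothing\land\forall Z(Y\subseteq Z\lor Y\cap Z=\varnothing)$. It is not a singleton iff it is empty or has two disjoint nonempty subsets. Both conditions have the required form, so both individual quantifiers can be eliminated. Finally, rename bound variables. ∎

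Fix a sentence $\sigma$ of this form. Its set variables, together with two *clocks* named $1$ and $2$, are the *registers*. Each register $r$ has two directions $r^0,r^1$, and a set of registers is identified with the set of their directions. Let $D$ be the set of all these directions, and let $\Delta=D\cup\{a\}$ for a new atom $a$.

The idea is as follows. The domain is an ordinal $\lambda$, and register $r$ holds a binary sequence $s_r$ of length $\ell(s_r)\le\lambda$. The sequence grows by moves in its two directions alternately. While one direction moves, the other retains a record of the previous stage. Alternation is a familiar way to simulate successor steps in products of transitive modal logics [6]. Our models need not have a product structure, however, and the process must continue transfinitely.

**Definition 10 (Letters).** A *letter* $P$ with *support* $\Sigma\subseteq D$ is a formula
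$$(D\setminus\Sigma)>\langle a\rangle\big((c>q_P)\land\neg(c>q'_P)\big),$$
where $q_P,q'_P\in Q$ are atoms reserved for $P$.

**Lemma 11.** Let $P$ be a letter. In every closure model:

1. If $C\subseteq D$ avoids the support of $P$ and $u\in[w,w\vee C]$, then $u$ and $w$ agree on $P$.
2. If $P$ fails cofinally often along an increasing sequence of worlds, it fails at their union.

*Proof.* Item 1 follows from Lemma 6(1).

For Item 2, let $w=\bigcup_\nu w_\nu$ satisfy $P$. Joining with $D\setminus\Sigma$ commutes with increasing unions, so we may disregard the outer conditional. Let $u\in[w,w\vee a]$ satisfy $c>q_P$ and falsify $c>q'_P$. There is a finite $F\subseteq u$ such that $V(q_P)$ lies in the closure of $F\cup\{V(c)\}$. For all large $\nu$ we have $F\subseteq w_\nu\vee a$. The world $w_\nu\vee F$ then lies in $[w_\nu,w_\nu\vee a]$ and satisfies $c>q_P$. It falsifies $c>q'_P$ because it is included in $u$. So $P$ holds at $w_\nu$ for all large $\nu$. ∎

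We use the following formulas, where $r$ is a register, $X$ is a set variable and $i\in\{0,1\}$. Those in the first seven rows are distinct letters. Those in the last two rows are *negations* of further letters. Zero and limit ordinals count as even.

| Formula | Support | Intended meaning |
|---|---|---|
| $\mathsf{Bad}_r$ | $r$ | register $r$ does not hold a sequence |
| $\mathsf{Odd}_r$ | $r$ | $\ell(s_r)$ is odd |
| $\mathsf{More}_r$ | $r$ | $\ell(s_r)<\lambda$ |
| $\mathsf{Last}^i_r$ | $r$ | $s_r$ has a last entry, and it is $i$ |
| $\mathsf{Rel}$ | $1,2$ | $\ell(s_1)=\alpha+1$ and $\ell(s_2)=\alpha'+1$ for some $(\alpha,\alpha')\in E$ |
| $\mathsf{Seen}_X$ | $X,1$ | $s_X(\alpha)=1$ for some $\alpha<\ell(s_1)$ |
| $\mathsf{In}_X$ | $X,2$ | $\ell(s_2)=\alpha+1$ for some $\alpha$ with $s_X(\alpha)=1$ |
| $\mathsf{Eq}_r$ ($r\ne1$) | $r,1$ | $\ell(s_r)=\ell(s_1)$ |
| $\mathsf{Val}^i_X$ | $X,1$ | $\ell(s_1)\le\ell(s_X)$, and $s_X(\alpha)=i$ if $\ell(s_1)=\alpha+1$ |

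Put $\mathsf{Par}^1_r=\mathsf{Odd}_r$, $\mathsf{Par}^0_r=\neg\mathsf{Odd}_r$ and $\mathsf{Suc}_r=\mathsf{Last}^0_r\lor\mathsf{Last}^1_r$.

For a letter $P$ and $\varepsilon\in\{0,1\}$, the *copy* $P^{r,\varepsilon}$ is a new letter with support $D\setminus\{r^\varepsilon\}$. For a Boolean combination $\theta$ of letters, let $\theta^{r,\varepsilon}$ be the result of replacing each letter by its copy. The operator "at the previous stage of $r$" is
$$\ominus_r\theta:=(\mathsf{Par}^1_r\land\theta^{r,0})\lor(\mathsf{Par}^0_r\land\theta^{r,1}).$$
This is again a Boolean combination of letters, so the operator can be iterated.

**Register axioms**

- **(A1)** $\mathsf{More}_r\land\mathsf{Par}^\varepsilon_r\to\langle r^\varepsilon\rangle(\neg\mathsf{Bad}_r\land\mathsf{Par}^{1-\varepsilon}_r\land\mathsf{Last}^i_r)$.
- **(A2)** $\mathsf{Par}^\varepsilon_r\to(P^{r,\varepsilon}\leftrightarrow P)$, for each of the finitely many copies introduced in forming (A3)–(A6).
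- **(A3)** $\mathsf{Suc}_1\land\mathsf{Suc}_r\land\ominus_1\ominus_r\mathsf{Eq}_r\to\mathsf{Eq}_r$ and $\mathsf{Eq}_r\land\mathsf{More}_1\to\mathsf{More}_r$, for $r\neq1$.

**Membership axioms**

- **(A4)** $\mathsf{Eq}_X\land\mathsf{Last}^i_X\to\mathsf{Val}^i_X$, and $\mathsf{Suc}_X\land\ominus_X\mathsf{Val}^i_X\to\mathsf{Val}^i_X$, and $\mathsf{Suc}_1\to\neg(\mathsf{Val}^0_X\land\mathsf{Val}^1_X)$.
- **(A5)** $\mathsf{Eq}_2\land\mathsf{Suc}_1\to(\mathsf{In}_X\leftrightarrow\mathsf{Val}^1_X)$.
- **(A6)** $\mathsf{Suc}_1\land\mathsf{Seen}_X\to\ominus_1\mathsf{Seen}_X\lor\mathsf{Val}^1_X$.

Let $\mathsf{Rules}$ be the conjunction of all instances of (A1)–(A6), and put
$$\mathsf{Ax}:=\mathsf{More}_1\land\bigwedge_r(\neg\mathsf{Bad}_r\land\neg\mathsf{Odd}_r)\land\bigwedge_{r\ne1}\mathsf{Eq}_r\land[D]\Big(\bigwedge_r\neg\mathsf{Bad}_r\to\mathsf{Rules}\Big).$$

The translation $\dagger$ commutes with $\land$ and $\lor$. Its other clauses are
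$$\begin{aligned}
(X\ne\varnothing)^\dagger&=\neg\mathsf{Seen}_X\land[1](\neg\mathsf{Bad}_1\land\neg\mathsf{More}_1\to\mathsf{Seen}_X),\\
(\forall y\forall y'\theta)^\dagger&=[\{1,2\}](\neg\mathsf{Bad}_1\land\neg\mathsf{Bad}_2\land\mathsf{Suc}_1\land\mathsf{Suc}_2\to\widehat\theta\,),\\
(\exists X\psi)^\dagger&=\langle X\rangle(\neg\mathsf{Bad}_X\land\psi^\dagger),\\
(\forall X\psi)^\dagger&=[X](\neg\mathsf{Bad}_X\to\psi^\dagger).
\end{aligned}$$
Here $\widehat\theta$ replaces $y\in X$ by $\mathsf{Val}^1_X$, $y'\in X$ by $\mathsf{In}_X$, and $E(y,y')$ by $\mathsf{Rel}$. Finally, put $\sigma^\#=\mathsf{Ax}\land\sigma^\dagger$. This is a bounded formula, computable from $\sigma$.

### 3.4 Soundness and completeness of the translation

Fix a closure model and a world $b\Vdash\mathsf{Ax}$. For a set $R$ of registers, an *$R$-world* is a world in $[b,b\vee R]$ at which every $\mathsf{Bad}_r$ fails. Every $R$-world satisfies $\mathsf{Rules}$. Lemma 11(1) gives the following fact, which we use throughout.

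**(J)** Let $R$ and $R'$ be disjoint, let $w$ be an $R$-world, and let $w'$ be an $R'$-world. Then $w\vee w'$ is an $(R\cup R')$-world, and it agrees with $w$ on every letter whose support avoids $R'$.

**Definition 12 (Canonical Worlds).** For each register $r$ we choose $\{r\}$-worlds $x^r_s$ by recursion on transfinite binary sequences $s$. They increase along extensions of $s$, and $x^r_s\Vdash\mathsf{Par}^\varepsilon_r$, where $\varepsilon$ is the parity of $\ell(s)$.

- Put $x^r_\varnothing=b$.
- If $x^r_s\Vdash\mathsf{More}_r$, use (A1) to choose, for each $i$, a world $x^r_{si}\in[x^r_s,x^r_s\vee r^\varepsilon]$ satisfying $\neg\mathsf{Bad}_r\land\mathsf{Par}_r^{1-\varepsilon}\land\mathsf{Last}^i_r$. Otherwise leave $x^r_{si}$ undefined.
- If $s$ has limit length and worlds are defined for all its proper initial segments, let $x^r_s$ be their union. By Lemma 11(2), this is an $\{r\}$-world falsifying $\mathsf{Odd}_r$.

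Write $k_\alpha$ and $k'_\alpha$ for the canonical worlds of clocks $1$ and $2$ at the sequence of $\alpha$ zeros. The worlds $k_\alpha$ increase strictly, since their parity alternates. So there is a least $\lambda$ such that $k_\lambda\nVdash\mathsf{More}_1$. We have $\lambda>0$ and $|\lambda|\le|b\vee D|$.

**Lemma 13.** Let $w$ be an $R$-world, let $r\notin R$, and suppose $x^r_{si}$ is defined. For each expression $\ominus_r\theta$ formed in writing (A3)–(A6),
$$w\vee x^r_{si}\Vdash\ominus_r\theta\iff w\vee x^r_s\Vdash\theta .$$

*Proof.* Let $\varepsilon$ be the parity of $\ell(s)$. By (J) and (A2), $\theta$ is equivalent to $\theta^{r,\varepsilon}$ at $w\vee x^r_s$. The passage to $w\vee x^r_{si}$ is a move in direction $r^\varepsilon$, so it preserves the truth value of $\theta^{r,\varepsilon}$. The new world satisfies $\mathsf{Par}^{1-\varepsilon}_r$, so $\ominus_r\theta$ is equivalent to $\theta^{r,\varepsilon}$ there. ∎

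**Lemma 14.** If $r\ne1$ and $\ell(s)=\alpha\le\lambda$, then $x^r_s$ is defined and $x^r_s\vee k_\alpha\Vdash\mathsf{Eq}_r$.

*Proof.* We use induction on $\alpha$. The case $\alpha=0$ is part of $\mathsf{Ax}$.

Suppose the claim holds for $s$, and $\alpha<\lambda$. Then $x^r_s\vee k_\alpha$ satisfies $\mathsf{Eq}_r\land\mathsf{More}_1$. By (A3) and (J), $x^r_s\Vdash\mathsf{More}_r$, so $x^r_{si}$ is defined. Two applications of Lemma 13 show that $x^r_{si}\vee k_{\alpha+1}$ satisfies $\ominus_1\ominus_r\mathsf{Eq}_r$. By (A3), it satisfies $\mathsf{Eq}_r$.

For limit $\alpha$, the world $x^r_s\vee k_\alpha$ is the union of the worlds $x^r_{s\restriction\nu}\vee k_\nu$ with $\nu<\alpha$. Since $\mathsf{Eq}_r$ is a negated letter, Lemma 11(2) applies. ∎

Define a relation on $\lambda$ by putting $E(\alpha,\alpha')$ iff $k_{\alpha+1}\vee k'_{\alpha'+1}\Vdash\mathsf{Rel}$. If $R$ consists of set variables and $w$ is an $R$-world, put
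$$X^w=\{\alpha<\lambda\mid w\vee k_{\alpha+1}\Vdash\mathsf{Val}^1_X\}.$$
The next lemma shows that a register can take every subset of $\lambda$ as its value.

**Lemma 15 (Fullness).** Let $R$ and $w$ be as above, let $X\notin R$, and let $s\in2^\lambda$. Then $X^{w\vee x^X_s}=s^{-1}(1)$.

*Proof.* By (J) we may assume $w=b$. Fix $\alpha<\lambda$ and let $i=s(\alpha)$. We claim that $x^X_{s\restriction\nu}\vee k_{\alpha+1}\Vdash\mathsf{Val}^i_X$ whenever $\alpha<\nu\le\lambda$.

For $\nu=\alpha+1$, use Lemma 14 and the first part of (A4). At later successors, use Lemma 13 and the second part. At limits, use Lemma 11(2). Taking $\nu=\lambda$, the third part of (A4) shows that $\mathsf{Val}^1_X$ holds at $x^X_s\vee k_{\alpha+1}$ iff $i=1$. ∎

**Lemma 16 (Truth Lemma).** Let $\psi$ be a subformula occurrence in $\sigma$, with basic formulas counted as atomic. Let $R$ be the set of variables in whose scope it lies, and let $w$ be an $R$-world. If $w\Vdash\psi^\dagger$, then $(\lambda,E)$ satisfies $\psi$ under the assignment $X\mapsto X^w$.

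*Proof.* We use induction on $\psi$. Conjunction and disjunction are immediate.

*Case $X\ne\varnothing$.* Suppose $X^w=\varnothing$. We show that $\mathsf{Seen}_X$ fails at $w\vee k_\alpha$ for all $\alpha\le\lambda$. For $\alpha=0$ this is the first conjunct of $\psi^\dagger$. Successor steps follow from (A6) and Lemma 13, and limit steps from Lemma 11(2). But $w\vee k_\lambda$ satisfies $\neg\mathsf{Bad}_1\land\neg\mathsf{More}_1$, which contradicts the second conjunct.

*Case $\forall y\forall y'\theta$.* Let $\alpha,\alpha'<\lambda$. The world $u=w\vee k_{\alpha+1}\vee k'_{\alpha'+1}$ satisfies $\widehat\theta$. By (J), it satisfies $\mathsf{Rel}$ iff $E(\alpha,\alpha')$, and $\mathsf{Val}^1_X$ iff $\alpha\in X^w$. It also agrees on $\mathsf{In}_X$ with $w\vee k_{\alpha'+1}\vee k'_{\alpha'+1}$. By Lemma 14 and (A5), the latter world satisfies $\mathsf{In}_X$ iff $\alpha'\in X^w$. Hence $\theta$ holds of $(\alpha,\alpha')$.

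*Quantifier cases.* Let $X$ be the quantified variable, so that $X\notin R$. Every $u\in[w,w\vee X]$ falsifying $\mathsf{Bad}_X$ is an $(R\cup\{X\})$-world, and $Y^u=Y^w$ for $Y\in R$. Both facts follow from Lemma 11(1). For $\exists X$, apply the induction hypothesis to a witnessing world. For $\forall X$, apply it to each $w\vee x^X_s$ with $s\in2^\lambda$, and use Lemma 15. ∎

Taking $\psi=\sigma$ and $w=b$ gives the following theorem.

**Theorem 17 (Soundness).** If $b\Vdash\sigma^\#$ in a closure model, then $\sigma$ has a model of size at most $|b\vee D|$.

**Theorem 18 (Completeness).** If $\sigma$ has a model of size $\lambda$, then $\sigma^\#$ holds at $\varnothing$ in a free model with $|G|\le\max(\lambda,\aleph_0)$.

*Proof.* Let $(\lambda,E)\vDash\sigma$. For $d\in D$, let $G_d$ be a copy of $\lambda\times2$. Identify sequences with their graphs, and give power sets the product topology. The sequences of length at most $\lambda$ form a closed, hence compact, subset of $\mathcal P(\lambda\times2)$.

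*Codes.* Register $r$ *holds* $s$ at $A\subseteq G_D$ if, for both values of $\varepsilon$,
$$A\cap G_{r^\varepsilon}=\{(\alpha,s(\alpha))\mid\alpha<\ell(s),\text{ and }\alpha\text{ has parity }\varepsilon\text{ or }\alpha+1<\ell(s)\}.$$
Thus a last entry is stored in one direction, and all other entries are stored in both. This coding is continuous and injective, so it is a homeomorphism onto a closed set. It has the following property.

**(∗)** If $\ell(s)$ has parity $\varepsilon$, the code of $s$ has exactly $s$ in direction $r^{1-\varepsilon}$. If also $\ell(s)<\lambda$, the code of $si$ is obtained by enlarging only direction $r^\varepsilon$.

Write $A[r:=s]$ for the result of overwriting register $r$ with the code of $s$.

*Open sets for the letters.* We assign to each letter $P$ an open set $U_P\subseteq\mathcal P(G_D)$, such that membership in $U_P$ depends only on the support of $P$.

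For a letter from the table, put $A\in U_P$ whenever some register in its support holds no sequence. Otherwise follow the intended meaning, negated in the last two rows. For $\alpha<\lambda$, the conditions $\alpha<\ell(s_r)$ and $s_r(\alpha)=i$ are clopen on sequences. Each meaning in question is a union of finite Boolean combinations of these conditions. Hence $U_P$ is open.

For a copy, put $A\notin U_{P^{r,\varepsilon}}$ iff $A\cap G_{r^{1-\varepsilon}}$ is a sequence $s$ and $A[r:=s]\notin U_P$. This condition is closed and does not depend on direction $r^\varepsilon$.

*Tests.* Let $G_a$ consist of the triples $j=(P,F,H)$ such that $F,H\subseteq G_D$ are finite and
$$\{A\subseteq G_D\mid F\subseteq A,\ A\cap H=\varnothing\}\subseteq U_P .$$
For each such triple, put $F\cup\{j\}$ in $\mathcal F_{q_P}$, and put $\{x,j\}$ in $\mathcal F_{q'_P}$ for every $x\in H$.

At $A\subseteq G_D$, the formula $\langle a\rangle((c>q_P)\land\neg(c>q'_P))$ now holds iff some $(P,F,H)\in G_a$ has $F\subseteq A$ and $A\cap H=\varnothing$. Since $U_P$ is open, this means $A\in U_P$. Since $U_P$ depends only on the support of $P$, the letter $P$ itself holds at $A$ iff $A\in U_P$. The bound on $|G|$ is clear.

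*Verification.* Consider a set $A\subseteq G_D$ at which every $\mathsf{Bad}_r$ fails. Every register holds a sequence there, so the formulas in the table have their intended meanings. Property (∗) gives (A1) and (A2). It also shows that, if $r$ holds $si$, then $\ominus_r\theta$ holds at $A$ iff $\theta$ holds at $A[r:=s]$. With this reading, (A3)–(A6) follow directly from the table. At $\varnothing$ all registers hold the empty sequence, so $\mathsf{Ax}$ holds there.

Finally, suppose that at $A$ every register holds a sequence, and that the clocks and the variables bound in $\psi$ hold the empty sequence. Then $\psi^\dagger$ holds at $A$ iff $(\lambda,E)$ satisfies $\psi$ under $X\mapsto s_X^{-1}(1)$. This follows by induction on $\psi$, because an empty register can be enlarged to hold any sequence of length at most $\lambda$. Hence $\sigma^\dagger$ holds at $\varnothing$. ∎

### 3.5 Complexity

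We use two standard facts.

First, there is a monadic second-order sentence whose models are, up to isomorphism, the levels $(V_\delta,\in)$ of the cumulative hierarchy with $\delta>0$; see [5]. An additional first-order conjunct can require $\delta$ to be $\omega$, to be $\omega+1$, or to be a limit.

Second, sets that are one-one reducible to each other are recursively isomorphic [17]. For the sets of formulas considered here, many-one reductions suffice, since padding with tautologies makes them injective.

**Theorem 19.** $\mathbf{MCP}$ is recursively isomorphic to the set of validities of full second-order logic.

*Proof.* A second-order sentence has a countermodel iff some $V_\delta$, with $\delta$ a limit, satisfies the first-order statement that it has one. This is because such a level contains all relations on each of its elements. We can therefore compute a monadic sentence $\sigma$ that is satisfiable iff the given sentence is invalid. By Theorems 17 and 18 and Lemma 8, the given sentence is valid iff $\neg\sigma^\#\in\mathbf{MCP}$.

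Conversely, the worlds of a closure model correspond to the ideals of its semilattice of finitely generated worlds. The ideals of any join-semilattice with zero are in turn the closed sets of a finitary closure operator. Definition 3 thus translates each formula into a second-order sentence about semilattices, with a constant for each atom. The formula belongs to $\mathbf{MCP}$ iff that sentence follows from the finitely many axioms for join-semilattices with zero. ∎

## 4 Turing Counterpossible Logic ($\mathbf{TCP}$)

Theorem 19 allows the consequence relation to be designed for the formula. We now fix one relation, relative computability, and allow only the meanings of the atoms to vary.

### 4.1 Semantics

A *real* is an element of $2^\omega$. A *Turing ideal* is a nonempty set of reals closed under the join $\oplus$ and closed downward under $\le_T$.

**Definition 20.** A *Turing model* is a closure model in which $S=2^\omega$ and $W$ is the family of all Turing ideals. $\mathbf{TCP}$ is the set of formulas true at every world of every Turing model. $\mathbf{TCP}_\omega$ is defined in the same way, with only countable ideals admitted as worlds.

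If $w$ is countable, so is every ideal in $[w,w\vee C]$. Lemma 6 therefore holds for the countable semantics, with the same proof. In particular, a bounded formula has the same truth value at a countable ideal in both semantics.

### 4.2 Realization of free models

The difficulty is that a real computes many unintended reals, each carrying only part of its information. We construct an oracle $\mathbf c$ relative to which information is all or nothing: each relevant real either yields the whole content of a coordinate or ignores it. The construction combines a perfect set of generics [16] with the splitting method of Spector [20] and Lachlan [13].

In this subsection, $\alpha$ and $\beta$ denote reals, and $t$ denotes a finite binary string. Let $\Gamma$ be the space of functions $\gamma$ that assign to each $t$ a function $\gamma(t):\{0,1\}^{|t|}\to2$. It is a computable copy of Cantor space. Put
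$$\gamma[\alpha]=(\gamma(\alpha\restriction n))_{n\in\omega}.$$
An *$n$-history* is the restriction of some $\gamma$ to strings of length at most $n$. A *labeling* is a function $2^{<\omega}\to2$, regarded as a real.

**Lemma 21 (Dichotomy).** There are a real $\mathbf c$, a map $t\mapsto t^*$ on strings preserving proper extension and incomparability, and a map $\gamma\mapsto\xi_\gamma$ from $\Gamma$ to labelings, with the following properties. Both maps are computable relative to $\mathbf c$, and, writing $\alpha^*=\bigcup_n(\alpha\restriction n)^*$:

1. For each string $\rho$, the label $\xi_\gamma(\rho)$ depends only on the values $\gamma(t)$ with $t^*\preceq\rho$.
2. $\gamma[\alpha]\le_T\mathbf c\oplus\alpha\oplus(\xi_\gamma(\alpha^*\restriction n))_n$ for all $\gamma$ and $\alpha$.
3. Let $K=\alpha_1^*\oplus\dots\oplus\alpha_k^*$, let $\Phi$ be a Turing functional with $z=\Phi(K\oplus\xi_\gamma)$ total, and let $\alpha$ be any real. Then at least one of the following holds:
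   - **(a)** $\gamma[\alpha]\le_T z\oplus K\oplus\alpha\oplus\mathbf c$.
   - **(b)** There is $t\prec\alpha$ with the following property. If $\gamma_1,\gamma_2$ have the same $|t|$-history as $\gamma$ and agree with each other on all strings not extending $t$, then $\Phi(K\oplus\xi_{\gamma_1})$ and $\Phi(K\oplus\xi_{\gamma_2})$ are total and equal.

*Proof.* During stage $n$ we maintain:

- pairwise incomparable strings $\tau_t$, for $|t|=n$;
- a finite set $Z$ of strings;
- a function $p_\eta:Z\to2$ for each $n$-history $\eta$.

Initially $\tau_\varnothing$ and $Z$ are empty. At the start of stage $n$, set $t^*=\tau_t$ for $|t|=n$, and let each $n$-history inherit the function of its restriction.

Let $|t|=n$ and let $v$ be a possible value of $\gamma(t)$. A *move at $(t,v)$* may extend any of the current strings $\tau_{t'}$. It also chooses a finite set $Z'$ disjoint from $Z$, and functions $u,u':Z'\to2$ that agree on strings not extending $t^*$. It adds $Z'$ to $Z$. It adds $u$ to $p_\eta$ if $\eta(t)=v$, and adds $u'$ otherwise.

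Stage $n$ performs the following finitely many tasks in turn. Here $\bar t$ ranges over tuples of distinct strings of length $n$, including the empty tuple. A *condition* is a tuple of strings together with a finite partial labeling.

- *Coding.* For each $(t,v)$, extend $\tau_t$ to a string outside $Z$. Label this string $1$ if $\eta(t)=v$, and $0$ otherwise.
- *Genericity.* For each $\bar t$, each $\eta$, and each of the first $n$ arithmetical dense sets of conditions of the appropriate arity, make a move with $u=u'$ that puts $(\tau_{\bar t},p_\eta)$ into that set.
- *Splitting.* Consider each of the first $n$ functionals $\Phi$, each $\bar t$, and all $\eta,\eta',t$ with $|t|=n$ and $\eta(t)\ne\eta'(t)$. If some move at $(t,\eta(t))$ makes $\Phi(\tau_{\bar t}\oplus p_\eta)$ and $\Phi(\tau_{\bar t}\oplus p_{\eta'})$ converge to different values on a common input, make such a move.

End the stage by putting $\tau_{ti}=\tau_t i$. Let $\xi_\gamma$ be the union of the functions assigned to the histories of $\gamma$, and let $\mathbf c$ code the whole construction.

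By the genericity tasks, each $\xi_\gamma$ is total, and $(\alpha_1^*,\dots,\alpha_k^*,\xi_\gamma)$ is arithmetically generic whenever the $\alpha_i$ are distinct. Item 1 follows from the form of a move. Item 2 follows from the coding tasks.

For Item 3, we may assume that the $\alpha_i$ are distinct. By genericity, $(K,\xi_\gamma)$ extends a condition $\pi$ such that $\Phi$ is total on every arithmetically generic extension of $\pi$. Choose $n_0$ so large that $\Phi$ is among the first $n_0$ functionals, the strings $\alpha_i\restriction n_0$ are distinct, and the part of $(K,\xi_\gamma)$ built by the end of stage $n_0$ extends $\pi$.

Let $\mathcal C$ be the class of all $\gamma'$ that have the same $n_0$-history as $\gamma$ and satisfy $\Phi(K\oplus\xi_{\gamma'})=z$. The first requirement already guarantees totality, so $\mathcal C$ is a $\Pi^0_1$ class relative to $z\oplus K\oplus\mathbf c$.

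Suppose $\gamma'[\alpha]=\gamma[\alpha]$ for all $\gamma'\in\mathcal C$. By compactness, we can compute each term of $\gamma[\alpha]$ by waiting until all its other possible values have been excluded. This gives (a).

Otherwise, choose $\gamma'\in\mathcal C$ and $t\prec\alpha$ with $\gamma'(t)\ne\gamma(t)$. Then $n=|t|>n_0$. Let $\eta,\eta'$ be the $n$-histories of $\gamma,\gamma'$, and let $\bar t=(\alpha_i\restriction n)_i$. The splitting task for these data found no move, since $\gamma$ and $\gamma'$ give the same output. Let $Z,p_\eta,p_{\eta'}$ be as they were when that task was considered.

Take $\gamma_1,\gamma_2$ as in (b). Both $\xi_{\gamma_1}$ and $\xi_{\gamma_2}$ extend $p_\eta$. By Item 1, they agree on strings not extending $t^*$. Let $\xi'$ agree with $p_{\eta'}$ on $Z$ and with $\xi_{\gamma_1}$ elsewhere. Then $(K,\xi')$ is a finite modification of a generic and extends $\pi$, so $\Phi(K\oplus\xi')$ is total.

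If this output differed from $\Phi(K\oplus\xi_{\gamma_j})$ for $j=1$ or $j=2$, then long enough finite parts of $K$, $\xi_{\gamma_j}$ and $\xi'$ would have supplied a splitting move. Hence all three outputs are equal, which gives (b). ∎

**Theorem 22 (Realization).** Every free model with $|G|\le2^{\aleph_0}$ is realized in a Turing model at some ideal $b$. If $G$ is countable, $b$ can be taken countable.

*Proof.* Let $J$ be the set of pairs $j=(q,F)$ with $F\in\mathcal F_q$. Choose pairwise incomparable strings $t_d$ for $d\in\Delta$.

There is a perfect set of reals whose finite tuples of distinct members are arithmetically generic relative to $\mathbf c$; the genericity tasks above, relativized, produce one. From this set, allowing finite modifications, take:

- distinct reals $\alpha_x$ for $x\in G$, with $t_d\prec\alpha_x$ when $x\in G_d$;
- further distinct reals $\beta_j$ for $j\in J$;
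- one more real, read as a tuple $(\gamma,(y_q)_{q\in Q})$ with $\gamma\in\Gamma$ and $y_q\in2^\omega$.

This last tuple is 1-generic relative to the join of $\mathbf c$ with any finitely many of the $\alpha_x$ and $\beta_j$.

For $j=(q,F)$, mask $y_q$ with a one-time pad shared among the members of $F$:
$$m_j(n)=y_q(n)+\sum_{x\in F}\gamma(\alpha_x\restriction n)(\beta_j\restriction n)\pmod 2 .$$
Call the reals $\alpha_x^*$, $\beta_j^*$ and $m_j^*$ *keys*, and let $b$ be the ideal they generate. It is countable if $G$ is. Since $\alpha\le_T\alpha^*\oplus\mathbf c$, the ideal $b\vee\{\mathbf c\}$ contains all the $\alpha_x$, $\beta_j$ and $m_j$.

Put $V(c)=\mathbf c$ and $V(q)=y_q$. Let $V(d)$ be the restriction of $\xi_\gamma$ to the extensions of $t_d^*$. Also put $g_x=(\xi_\gamma(\alpha_x^*\restriction n))_n$. Then $g_x\in b\vee d$ for $x\in G_d$.

Every real $z\in b\vee\{\xi_\gamma\}$ can be written as $\Phi(K\oplus\xi_\gamma)$, where $K$ is a finite join of keys. A *presented real* is such a real together with a choice of $\Phi$ and $K$. It *ignores* $x$ if alternative (b) of Lemma 21 holds for $\alpha=\alpha_x$.

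**Claim.** Let $z_1,\dots,z_k$ be presented reals, let $H$ be the set of all $x$ ignored by each of them, and let $u=b\vee\{\mathbf c,z_1,\dots,z_k\}$. Then:

1. $\gamma[\alpha_x]\in u$ iff $x\notin H$.
2. $y_q\in u$ iff some $F\in\mathcal F_q$ is disjoint from $H$.

*Proof of the Claim.* The right-to-left direction of Item 1 is Lemma 21(3). That of Item 2 follows by subtracting the pad from $m_{(q,F)}$.

For the converses, let $y$ be either $\gamma[\alpha_x]$ with $x\in H$, or $y_q$ where every $F\in\mathcal F_q$ meets $H$. Suppose that
$$y=\Psi(\mathbf c\oplus K\oplus z_1\oplus\dots\oplus z_k),$$
where $K$ is a finite join of keys that includes those in the presentations. Let $J_0$ be the finite set of indices of the keys $m_j^*$ used in $K$.

Regard $K$, the $z_i$ and $y$ as partial functions of the tuple $(\gamma,(y_q)_q)$. They are computable relative to $\mathbf c$ and finitely many of the $\alpha_x$ and $\beta_j$. By 1-genericity, the tuple has a neighborhood on which the two sides of the displayed equation never converge to different values. It therefore suffices to change the tuple within this neighborhood so that $y$ changes while $K$ and the $z_i$ do not.

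Take $n$ large. In particular, the finitely many $\alpha_x$ and $\beta_j$ involved should have distinct initial segments of length $n$.

- If $y=\gamma[\alpha_x]$, flip one bit $\gamma(\alpha_x\restriction n)(t')$, where $t'\ne\beta_j\restriction n$ for all $j\in J_0$.
- If $y=y_q$, flip $y_q(n)$. For each $j=(q,F)\in J_0$, also flip $\gamma(\alpha_{x_j}\restriction n)(\beta_j\restriction n)$, where $x_j\in F\cap H$ is chosen in advance.

In both cases $m_j$ is unchanged for every $j\in J_0$, so $K$ is unchanged. Make the flips in $\gamma$ one at a time. Each occurs at a string $\alpha_x\restriction n$ with $x\in H$, so for large $n$ alternative (b) shows that it leaves every $z_i$ unchanged. For large $n$ the new tuple also lies in the required neighborhood. But $y$ has changed, a contradiction. This proves the Claim.

For $w\in[b,b\vee\Delta]$, define
$$h(w)=\{x\in G\mid\gamma[\alpha_x]\in w\vee c\}.$$
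Suppose $w$ is generated over $b$ by a set of presented reals. By Item 1 of the Claim and finitarity, $h(w)$ consists of the $x$ that at least one of these reals does not ignore. Hence $h(b)=\varnothing$, and $h$ sends arbitrary joins to unions.

Give $g_x$ and $V(d)$ the presentations provided by their definitions. By Lemma 21(1), $g_x$ ignores every $x'\ne x$, and $V(d)$ ignores every $x\notin G_d$. By Lemma 21(2), $x\in h(b\vee\{g_x\})$. Thus
$$h(b\vee\{g_x\})=\{x\},\qquad h(b\vee d)=G_d .$$
This gives (R1). If $h(w)\subseteq A\subseteq h(w)\cup G_C$, then $w\vee\{g_x\mid x\in A\setminus h(w)\}$ lies in $[w,w\vee C]$ and has image $A$. Together with monotonicity, this gives (R2). Item 2 of the Claim and finitarity give (R3). ∎

### 4.3 Complexity and decidability

**Theorem 23.** $\mathbf{TCP}$ is recursively isomorphic to true third-order arithmetic. $\mathbf{TCP}_\omega$ is recursively isomorphic to true second-order arithmetic.

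*Proof.* Every Turing ideal has size at most $2^{\aleph_0}$, and $b\vee D$ is countable when $b$ is. Theorems 17, 18 and 22, together with Lemma 8, therefore give
$$\begin{aligned}
\neg\sigma^\#\in\mathbf{TCP}&\iff\sigma\text{ has no model of size at most }2^{\aleph_0},\\
\neg\sigma^\#\in\mathbf{TCP}_\omega&\iff\sigma\text{ has no countable model}.
\end{aligned}$$

Third-order arithmetic is interpreted in the monadic second-order theory of $(V_{\omega+1},\in)$. Numbers and sets of numbers are elements, and sets of sets of numbers are subsets. Given a sentence $\chi$ of third-order arithmetic, let $\sigma$ say that the structure is $V_{\omega+1}$ and that $\chi$ fails in it. Since $|V_{\omega+1}|=2^{\aleph_0}$, the sentence $\chi$ is true iff $\neg\sigma^\#\in\mathbf{TCP}$. The same argument with $V_\omega$ reduces second-order arithmetic to $\mathbf{TCP}_\omega$.

Conversely, Turing reducibility is arithmetical, and a valuation of the atoms of a formula is a finite tuple of reals. An ideal is a set of reals, and a countable ideal is coded by one real. Definition 3 thus translates membership in $\mathbf{TCP}$ into third-order arithmetic, and membership in $\mathbf{TCP}_\omega$ into second-order arithmetic. ∎

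The operator $\langle C\rangle$ places conditionals inside antecedents. This cannot be avoided. Call a formula *simple* if no antecedent of a conditional in it contains $>$.

**Theorem 24.** The logics $\mathbf{MCP}$, $\mathbf{TCP}$ and $\mathbf{TCP}_\omega$ contain the same simple formulas, and the set of these formulas is decidable.

*Proof.* Fix a finite set $P_0$ of atoms and a world $w$, in any of the three semantics. The map
$$C\mapsto\{p\in P_0\mid V(p)\in w\vee C\}$$
is a closure operator on $P_0$, so it defines a finite closure model. The map $C\mapsto w\vee C$ is an order embedding of its worlds, and it sends the least one to $w$.

Every $u\supseteq w$ includes a largest world in the image, namely $w\vee\{p\in P_0\mid u\Vdash p\}$, and agrees with it on $P_0$. So, above any world in the image, the minimal worlds satisfying a Boolean antecedent lie in the image, and every world satisfying the antecedent includes one of them. By induction, under either clause, $C$ and $w\vee C$ satisfy the same simple formulas over $P_0$.

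Conversely, take a closure operator on $P_0$. Choose Turing independent reals $z_A$, one for each closed set $A$, and put $V(p)=\bigoplus\{z_A\mid p\notin A\}$. Then $V(p)$ is computable from the join of $V[C]$ iff every closed set omitting $p$ omits a member of $C$. This holds iff $p$ lies in the closure of $C$. So the given operator arises at the least Turing ideal.

In all three logics, a simple formula over $P_0$ is therefore valid iff it is valid for each of the finitely many closure operators on $P_0$. ∎

## 5 Application

Three cases show how the logic of the metaphysically impossible depends on what we are allowed to suppose.

**Case 1: Suppositions about computability.** Let $p$, $q$ and $r$ say that the halting problem, first-order validity and arithmetical truth are computable. At the actual world, $p>q$ is true and $p>r$ is false, as the opening examples require. By Theorem 24, the laws of such reasoning are decidable. They remain so with Boolean antecedents and arbitrarily nested consequents.

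**Case 2: Suppositions about dependence.** Now allow antecedents that themselves say what would be computable from what. Under (min), $\mathbf{SCP}$ is still sound, by Proposition 5. But no recursively enumerable set of further axioms makes it sound and complete for Turing models. Indeed, by Theorem 23 and Tarski's theorem, $\mathbf{TCP}$ is not definable in third-order arithmetic.

Under (lim), attending only to the actual world does not help. There $\neg\varphi>\bot$ holds iff $\varphi$ holds at every ideal. So the formulas true at the actual world under all valuations have the same complexity as $\mathbf{TCP}$.

**Case 3: Set-theoretic questions.** The continuum hypothesis CH is a sentence of third-order arithmetic. The proof of Theorem 23 takes place in ZFC and produces an explicit propositional formula $\varphi_{\mathrm{CH}}$ such that
$$\mathrm{ZFC}\vdash\ \big(\varphi_{\mathrm{CH}}\in\mathbf{TCP}\big)\leftrightarrow\mathrm{CH}.$$
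This formula mentions only the computability of finitely many sets. Yet if ZFC is consistent, it cannot decide whether the formula is a law of counterpossible reasoning.

## 6 Conclusion

This paper has studied counterpossibles whose truth is determined by minimal change within a system of closed sets. Their propositional logic has the complexity of full second-order logic over arbitrary finitary consequence relations. It has the complexity of third-order arithmetic over Turing ideals, and of second-order arithmetic over countable Turing ideals. For these semantics, giving the impossible domain a substantive structure rules out a complete recursive axiomatization, although the fragment without conditionals in antecedents remains decidable.

Three questions remain open. Our proof takes unions of chains of worlds, so it does not determine the logic when only principal ideals are admitted. It relies on the special meaning of atoms, so it does not determine which formulas remain valid under all substitutions. Finally, Theorem 19 ranges over all finitary consequence relations. For the program of [9], it would be useful to know which familiar paraconsistent logics, taken singly, yield a decidable logic of counterpossibles.
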